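# Causality-aware confounding adjustment versus residualization in anticausal prediction tasks based on arbitrary learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaibub Neto proved that residualization multiplies the covariance between causality-aware inputs and the output by $1-R^2$, where $R^2$ is the share of output variance explained by the confounders. That work conjectured that the causality-aware adjustment also gives better AUC and accuracy, and left non-linear learners open. We prove the AUC conjecture, for linear and non-linear learners, under independent log-concave errors. No learner on residualized inputs can beat the best learner on causality-aware inputs whose signal is shrunk by
$$\kappa=\sqrt{(1-R^2)(1-\pi R^2)},$$
where $\pi$ is the minority class probability. This factor is optimal for every $\pi$ and $R^2$. Under Gaussian errors, the accuracy conjecture holds at all signal strengths if and only if the classes are balanced, and we locate the critical strength for rare classes. For continuous outputs and Gaussian errors, the non-linear mean squared error comparison holds for all confounders if and only if the output is Gaussian.

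## 1 Introduction

Observed confounders are often handled by regressing them out of the inputs. When the output causes the inputs, this also removes part of the signal. The causality-aware adjustment [1] instead regresses the inputs on both the confounders and the output, and subtracts only the confounder term.

The main theorem of Chaibub Neto [2] states that each causality-aware input has at least as strong a covariance with the output as its residualized counterpart. The same paper compares least squares errors for one or two inputs. It conjectures analogous comparisons for accuracy and for the area under the ROC curve (AUC), and asks about non-linear learners. The general least squares comparison is a short second-moment calculation. We recall it being treated in the published version of [2], and claim no novelty for it.

Related work includes formulas for the loss of explained variance after residualization (Lin and Booth [3]), and for the cross-group AUC of Gaussian linear scores after erasing one binary attribute (He et al. [4]). Hamdan et al. [5] found that non-linear learners can exploit information that residualization leaks into the inputs. Covariances therefore do not control such learners, and we know of no earlier comparison of the two adjustments that covers them.

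In this paper, we replace the covariance comparison by a sharp comparison of attainable predictive performance. The numbers of inputs and confounders are arbitrary, as is the dependence between the confounders and the output. We then determine when the comparison extends to accuracy and to non-linear regression.

The device of bounding distances between noisy distributions by coupling and concavity is borrowed from Polyanskiy and Wu [6, Section 2.4]. We combine it with an exact moment constraint satisfied by residuals. Other borrowed ideas are credited where they are used.

## 2 Background

### 2.1 The confounded anticausal prediction task

Let $X\in\mathbb R^p$, $Y\in\mathbb R$ and $A$ denote the inputs, output and confounders. Let $\mathcal H$ be a closed linear space of square-integrable functions of $A$ that contains the constants. Affine functions give the linear adjustments of [2], and larger spaces give additive or non-parametric ones. We assume
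$$X=G(A)+\gamma Y+W,\tag{1}$$
where $\gamma\neq0$ and the coordinates of $G$ lie in $\mathcal H$. The error $W$ is independent of $(A,Y)$, with mean zero and non-singular covariance $\Sigma$. The law of $(A,Y)$ is unrestricted, except that $Y$ has finite variance and $Y\notin\mathcal H$.

### 2.2 The two adjustments

Let $m(A)$ be the orthogonal projection of $Y$ on $\mathcal H$, and set
$$V=Y-m(A),\qquad R^2=\frac{Var(m(A))}{Var(Y)},\qquad q=1-R^2.$$
As in the theorems of [2], we work in the large-sample limit without dataset shift. Up to additive constants, the causality-aware and residualized inputs are
$$X_c=\gamma Y+W,\qquad X_r=\gamma V+W.$$
The main theorem of [2] follows from the identity $Cov(X_r,Y)=q\,Cov(X_c,Y)$. We write $X(t)=t\gamma Y+W$ for the causality-aware inputs with signal multiplied by $t$.

### 2.3 Performance metrics

In classification, $Y\in\{0,1\}$, with labels chosen so that $\pi=P(Y=1)\le1/2$. Balanced accuracy (BA) is the mean of sensitivity and specificity. Ties count one half in the AUC.

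A star, as in $\mathrm{AUC}^*$, $\mathrm{BA}^*$, $\mathrm{ACC}^*$ or $\mathrm{MSE}^*$, denotes the best value over **all measurable predictors** based on the given inputs. The best log-loss is the entropy of $Y$ minus the mutual information $I(Y;\cdot)$. Logarithms are natural, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

For Gaussian $W$, put $\Delta^2=\gamma^T\Sigma^{-1}\gamma$. After whitening, the coordinates orthogonal to the signal are independent noise. We may therefore take
$$X_c=\Delta Y+Z,\qquad X_r=\Delta V+Z,\qquad Z\sim N(0,1).\tag{2}$$

## 3 Results

The main theorem rests on the following description of how far residualization can separate two classes. Proofs are in the Supplement.

**Theorem 1.** *Let $Y$ be binary. Let $V_0,V_1$ be independent, with $V_y$ distributed as $V$ given $Y=y$, and put $D=V_1-V_0$. Then*
$$E[D]=q,\qquad E[D^2]\le\kappa^2:=(1-R^2)(1-\pi R^2).$$
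*Conversely, fix $\pi\in(0,1/2]$ and $q\in(0,1)$. Let $D$ be any variable independent of $Y\sim\mathrm{Bernoulli}(\pi)$ with $E[D]=q$ and $E[D^2]=q-\pi q(1-q)$. Linear adjustment for the single confounder $A=Y(1-D)$ gives $R^2=1-q$ and $V=YD-\pi q$.*

**Theorem 2 (main theorem).** *Let $Y$ be binary and let $W$ have a log-concave density.*

*(a) We have*
$$\mathrm{AUC}^*(X_r)\le \mathrm{AUC}^*(X(\kappa))\le \mathrm{AUC}^*(X_c).\tag{3}$$
*If $R^2>0$, the second inequality is strict unless the middle term equals 1. The same statements hold for $\mathrm{BA}^*$.*

*(b) The inequalities (3) also hold for the AUC of each fixed linear score $x\mapsto\beta^Tx$ with $\beta^T\gamma>0$.*

*(c) If $W$ is Gaussian, then $I(Y;X_r)\le I(Y;X(\kappa))\le I(Y;X_c)$.*

*(d) The factor $\kappa$ is optimal. For every $\pi\in(0,1/2]$, $R^2\in(0,1)$ and $0\le t<\kappa$, there is a model with Gaussian errors and one linearly adjusted confounder in which $X_r$ strictly beats $X(t)$ in $\mathrm{AUC}^*$, $\mathrm{BA}^*$ and mutual information.*

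Part (b) covers trained least squares and ridge learners. By the Sherman–Morrison formula, their coefficients at penalty $\lambda\ge0$ are positive multiples of $(\Sigma+\lambda I)^{-1}\gamma$ under both adjustments.

For Gaussian errors, (3) becomes
$$\mathrm{AUC}^*(X_r)\le\Phi(\kappa\Delta/\sqrt2)\le\Phi(\Delta/\sqrt2),$$
and logistic regression on $X_c$ attains the last value. For example, if $\pi=R^2=1/2$ and $\Delta=2$, its AUC is about 0.92, while no learner on $X_r$ reaches 0.81.

Note that $q<\kappa<1$ whenever $R^2>0$. By part (d), non-linear learners can recover more signal than the covariance factor $q$ suggests, and $\kappa$ is the exact limit of this recovery.

A stronger ordering holds when the adjustment captures the conditional mean of the output. This is the case for one dummy-coded categorical confounder, and for fully non-parametric adjustment.

**Theorem 3.** *Under the conditions of Theorem 2, suppose that $m(A)=P(Y=1\mid A)$. Then some randomized function of $X_c$ has the same joint law with $Y$ as $X_r$. Hence, for every loss function, the optimal risk on $X_c$ is at most that on $X_r$.*

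For linear learners with convex losses, no shape condition on the errors is needed.

**Theorem 4.** *Suppose that $E[V\mid Y]$ is affine in $Y$, as it always is for binary $Y$. For every loss $\ell\ge0$ that is convex in its second argument, and all $\alpha,\beta$,*
$$E\,\ell\big(Y,\alpha+q\beta^T(X_c-E[X_c])\big)\le E\,\ell\big(Y,\alpha+\beta^TX_r\big).$$

This covers the logistic and hinge losses. Since $q\le1$, the coefficient $q\beta$ satisfies every norm or sparsity constraint that $\beta$ satisfies.

### 3.1 A note on the error distribution

Unlike the covariance comparison, the AUC comparison requires a condition on the errors. Let $A$ be uniform on $\{1/4,3/4\}$, let $P(Y=1\mid A)=A$, and let $W$ be uniform on $\{-1,1\}$. The linear models are correctly specified, and $V=Y-A$.

- **Linear scores.** Take $\gamma=3/2$. The score $x$ has AUC $3/4$ on $X_c$. The variable $\gamma D$ equals $9/4$ with probability $1/16$, and otherwise lies in $(0,2)$. The same score therefore has AUC $3/4+1/64$ on $X_r$.
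- **Optimal scores.** Take $\gamma=2$. The inputs $X_c$ order a positive–negative pair correctly with probability $3/4$ and tie otherwise, so $\mathrm{AUC}^*(X_c)=7/8$. The inputs $X_r$ determine both $X_c$ and $A$. Breaking ties with $A$, whose own AUC is $3/4$, gives $15/16$.

Thus the AUC conjecture is false without a restriction such as log-concavity.

## 4 On the accuracy conjecture

Let $W$ be Gaussian and put $L=\log\{(1-\pi)/\pi\}$. Call $(\pi,\Delta)$ *safe* if $\mathrm{ACC}^*(X_r)\le \mathrm{ACC}^*(X_c)$ in every model (1) with these parameters. Let $\Delta^*(\pi)$ be the supremum of the unsafe values of $\Delta$, or zero if there are none. Logistic regression attains $\mathrm{ACC}^*(X_c)$, since it is correctly specified on $X_c$.

**Theorem 5.**

*(a) With $z=\Delta/2-L/\Delta$, the pair $(\pi,\Delta)$ is safe whenever*
$$\Delta\,\phi(z)\le4\{2\Phi(z)-1\}.\tag{4}$$
*In particular, it is safe if $\Delta^2\ge8L/3$. Balanced classes are therefore always safe.*

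*(b) Fix $\pi<1/2$ and $R^2\in(0,1)$. For every sufficiently small $\Delta$, there is a model with one input and one linearly adjusted confounder in which logistic regression on $X_r$, thresholded at probability $1/2$, is more accurate than every classifier on $X_c$.*

*(c) As $\pi\to0$,*
$$\Delta^*(\pi)=\sqrt{2L}+\sqrt{\log L}+o(1).$$
*Moreover, fix $\rho>0$ and take $\Delta=\sqrt{2L}+\sqrt{\log L}-\rho$. There are models in which the error rate of a linear classifier on $X_r$, divided by $1-\mathrm{ACC}^*(X_c)$, tends to zero.*

The accuracy conjecture thus fails for every class imbalance, and it fails for the learner used in the experiments of [2]. By Theorem 2, these same models favor the causality-aware inputs in AUC, balanced accuracy and log-loss.

## 5 On non-linear regression

When $Var(Y)=1$ and $s=\gamma^T\Sigma^{-1}\gamma$, least squares has error $1-s/(1+s)$ on $X_c$ and $1-q^2s/(1+qs)$ on $X_r$. The first never exceeds the second. For non-linear learners, this ordering characterizes the Gaussian law.

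**Theorem 6.** *Let $W$ be Gaussian and fix $\Delta>0$. Fix a law for $Y$ whose support has a finite accumulation point, for example any continuous law. The following are equivalent:*

1. *$Y$ is Gaussian.*
2. *$\mathrm{MSE}^*(X_c)\le \mathrm{MSE}^*(X_r)$ for all confounders and all $\mathcal H$.*
3. *The same inequality holds for every single, linearly adjusted, binary confounder.*

*For Gaussian $Y$, we have the stronger bound $\mathrm{MSE}^*(X_r)\ge \mathrm{MSE}^*(X(\sqrt q))$.*

## 6 Final remarks

Under log-concave errors, the advantage of the causality-aware adjustment in AUC and balanced accuracy extends to arbitrary learners, with sharp attenuation factor $\kappa$. Its advantage in accuracy and in non-linear regression requires further conditions, given in Theorems 3, 5 and 6.

Our results concern population performance. They allow any relation between confounders and output, but assume the input model (1) with independent errors. Finite samples and multi-class outputs are not treated here.

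# SUPPLEMENT

## S1 Proofs of Theorems 1 and 2

### S1.1 Proof of Theorem 1

Since $V$ is orthogonal to $1$ and to $m(A)$,
$$E[V]=0,\qquad E[VY]=E[V^2]=q\pi(1-\pi).$$
Hence $E[V_1]=q(1-\pi)$ and $E[V_0]=-q\pi$, so $E[D]=q$. Writing $v_y=Var(V_y)$, the law of total variance gives
$$\pi v_1+(1-\pi)v_0=\pi(1-\pi)q(1-q).$$
As $\pi\le1-\pi$, we get $v_0+v_1\le(1-\pi)q(1-q)$. Therefore
$$E[D^2]\le q^2+(1-\pi)q(1-q)=q-\pi q(1-q)=\kappa^2.$$

For the converse, $Cov(YD,Y)=q\pi(1-\pi)$ and
$$Var(YD)=\pi\{q-\pi q(1-q)\}-\pi^2q^2=q\pi(1-\pi).$$
So $YD$ is uncorrelated with $A=Y-YD$. It follows that $m(A)=A+\pi q$, $V=YD-\pi q$ and $Var(V)/Var(Y)=q$. ∎

### S1.2 A lemma on log-concave shifts

For $c>0$, let $\mathcal E_c(P,Q)=\sup_B\{P(B)-cQ(B)\}$. This quantity is jointly convex in $(P,Q)$ and unchanged when both laws are translated by the same vector. The case $c=1$ is the total variation distance, TV. The next lemma collects two classical facts.

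**Lemma 1.** *Let $U$ have a log-concave density $f$ on $\mathbb R^n$, let $v\ne0$, and let $Q_t$ be the law of $U+tv$.*

*(i) $T(t)=\mathrm{TV}(Q_t,Q_0)$ is even. On $[0,\infty)$ it is concave, non-decreasing, and tends to 1.*

*(ii) For every $c>0$, $\mathcal E_c(Q_t,Q_0)$ is non-decreasing in $t\ge0$.*

*Proof.* (i) The convex set $\{f>s\}$ meets the line $y+\mathbb Rv$ in an interval, of length $l(s,y)$ say. By Fubini's theorem,
$$1-T(t)=\int\min\{f(x),f(x-tv)\}\,dx=\int_0^\infty\!\!\int_{v^\perp}\big(l(s,y)-|t|\,\|v\|\big)_+\,dy\,ds.$$
The right side is even, and is convex and non-increasing for $t\ge0$. It tends to zero by dominated convergence.

(ii) We have $\mathcal E_c(Q_t,Q_0)=\int(f(x-tv)-cf(x))_+\,dx$. Integrating along lines parallel to $v$, it suffices to treat an integrable log-concave function $g$ on $\mathbb R$.

Let $0\le d\le t$ and $S=\{x:g(x-d)>cg(x)\}$. Put $B=\bigcup_{x\in S}[x,\infty)$. For $x\in S$ and $x'\ge x$, log-concavity gives
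$$g(x'-d)\,g(x)\ge g(x-d)\,g(x').$$
If $g(x)>0$, this implies $g(x'-d)\ge cg(x')$. If $g(x)=0$, it forces $g(x')=0$, with the same conclusion. Since $B$ is an upper set containing $S$,
$$\int(g(x-d)-cg(x))_+\,dx=\int_B(g(x-d)-cg(x))\,dx\le\int_B(g(x-t)-cg(x))\,dx.$$
The last integral is at most $\int(g(x-t)-cg(x))_+\,dx$. ∎

### S1.3 Proof of Theorem 2

Let $P_y$ be the law of $\gamma V_y+W$, which is the law of $X_r$ given $Y=y$. By Theorem 1, $E|D|\le\kappa$.

**Part (a).** We have $2\mathrm{BA}^*(X_r)-1=\mathrm{TV}(P_1,P_0)$. Apply Lemma 1 with $U=W$ and $v=\gamma$. Conditioning on $(V_0,V_1)$ and using Jensen's inequality,
$$\mathrm{TV}(P_1,P_0)\le E\,T(|D|)\le T(\kappa)\le T(1).$$
Since $T(t)=2\mathrm{BA}^*(X(t))-1$, the balanced accuracy inequalities follow.

For a score $s$, let
$$\psi(x,x')=1\{s(x)>s(x')\}+\tfrac12\,1\{s(x)=s(x')\}.$$
Because $\psi(x,x')+\psi(x',x)=1$,
$$2\mathrm{AUC}(s)-1=\int\psi\,d(P_1\otimes P_0-P_0\otimes P_1)\le \mathrm{TV}(P_1\otimes P_0,\,P_0\otimes P_1).\tag{5}$$
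Equality holds when $s$ is the posterior class probability.

Let $W'$ be an independent copy of $W$. The two product measures in (5) are the laws of
$$(\gamma V_1+W,\ \gamma V_0+W')\quad\text{and}\quad(\gamma V_0+W,\ \gamma V_1+W').$$
Given $(V_0,V_1)$, these differ by the shift $D(\gamma,-\gamma)$. The pair $(W,W')$ has a log-concave density. Let $T_2$ be the function in Lemma 1(i) for this pair and $v=(\gamma,-\gamma)$. Then
$$2\mathrm{AUC}^*(X_r)-1\le E\,T_2(|D|)\le T_2(\kappa)\le T_2(1).$$
The equality case of (5), applied to $X(t)$, gives $T_2(t)=2\mathrm{AUC}^*(X(t))-1$. This proves (3).

A concave non-decreasing function with limit 1 increases strictly until it reaches 1. This gives the strictness statements.

**Part (b).** Put $u=\beta^T\gamma$ and let $F$ be the distribution function of $\beta^T(W'-W)$. Linear images preserve log-concavity (Prékopa's theorem), so $F$ has a symmetric log-concave density. Hence $F$ is concave on $[0,\infty)$.

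The score has AUC $F(ut)$ on $X(t)$. On $X_r$, its AUC is
$$E\,F(uD)\le E\,F(u|D|)\le F(u\kappa)\le F(u).$$

**Part (c).** Let $i(s)=I(Y;\sqrt s\,Y+Z)$. Guo, Shamai and Verdú [7] proved that $i'(s)$ is half the minimum mean squared error for estimating $Y$ from $\sqrt s\,Y+Z$. That error is non-increasing in $s$, so $i$ is concave and non-decreasing.

Take $Y$, $Z$ and $(V_0,V_1)$ independent. Then $(Y,\Delta V_Y+Z)$ has the law of $(Y,X_r)$ in (2), and $V_Y=V_0+DY$. Revealing $(V_0,V_1)$ gives
$$I(Y;X_r)\le I(Y;\Delta V_Y+Z\mid V_0,V_1)=E\,i(\Delta^2D^2)\le i(\kappa^2\Delta^2)\le i(\Delta^2).$$

**Part (d).** Let $D=\pm\kappa$ with $P(D=\kappa)=(1+q/\kappa)/2$. By the converse in Theorem 1, we can take $X_r=\Delta YD+Z$, up to a constant.

The classifier $1\{|x|>\kappa\Delta/2\}$ has error at most $e=2\Phi(-\kappa\Delta/2)$ in each class. Thus $1-\mathrm{BA}^*(X_r)\le e$. For large $\Delta$, Fano's inequality gives
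$$H(Y\mid X_r)\le-e\log e-(1-e)\log(1-e).$$
The score $|x|$ gives
$$1-\mathrm{AUC}^*(X_r)\le P(\kappa\Delta+Z\le|Z'|)\le2\Phi(-\kappa\Delta/\sqrt2),$$
where $Z'$ is an independent copy of $Z$.

On the other hand,
$$1-\mathrm{BA}^*(X(t))=\Phi(-t\Delta/2),\qquad 1-\mathrm{AUC}^*(X(t))=\Phi(-t\Delta/\sqrt2).$$
The binary entropy at $u$ is at least $\min(u,1-u)$, so also
$$H(Y\mid X(t))\ge1-\mathrm{ACC}^*(X(t))\ge2\pi\,\Phi(-t\Delta/2).$$
Since $t<\kappa$ and $\log\Phi(-x)\sim-x^2/2$, all three comparisons favor $X_r$ for large $\Delta$. ∎

## S2 Proofs of Theorems 3 and 4

### S2.1 Proof of Theorem 3

Put $M=m(A)\in[0,1]$. For every $s$,
$$Cov(Y,1\{M>s\})=Cov(M,1\{M>s\})\ge0.$$
So $M$ is stochastically larger given $Y=1$ than given $Y=0$. Couple these two laws by their quantiles, as $M_1\ge M_0$. The corresponding residuals are $1-M_1$ and $-M_0$, and their difference lies in $[0,1]$.

Let $Q_t$ be the law of $W+t\gamma$. Convexity and Lemma 1(ii) give
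$$\mathcal E_c(P_1,P_0)\le E\,\mathcal E_c(Q_{1-M_1+M_0},Q_0)\le\mathcal E_c(Q_1,Q_0)\qquad\text{for all }c>0.$$
Blackwell's theorem for pairs of distributions [8] states that $\mathcal E_c(P_1,P_0)\le\mathcal E_c(Q_1,Q_0)$ for all $c>0$ exactly when one Markov kernel maps $Q_0$ to $P_0$ and $Q_1$ to $P_1$. This kernel is the required randomized function. ∎

### S2.2 Proof of Theorem 4

We apply Jensen's inequality within classes, as Belrose et al. [9] do for concept erasure. Since $E[V]=0$ and $Cov(V,Y)=q\,Var(Y)$, the assumption gives $E[V\mid Y]=q(Y-E[Y])$. Define the convex function
$$J(t)=E\,\ell\big(Y,\alpha+q\beta^T\gamma\,(Y-E[Y])+t\beta^TW\big).$$
Conditioning on $(Y,W)$ shows that the risk on $X_r$ is at least $J(1)$. Conditioning on $Y$ shows that $J(1)\ge J(0)$. Hence the risk on $X_c$ is
$$J(q)\le qJ(1)+(1-q)J(0)\le J(1).\qquad∎$$

## S3 Proof of Theorem 5

Let $z(\delta)=\delta/2-L/\delta$, an increasing function of $\delta>0$. The optimal accuracy based on $\delta Y+Z$ is
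$$a(\delta)=\pi\Phi(z(\delta))+(1-\pi)\Phi(\delta-z(\delta)),\qquad a(0)=1-\pi.$$
Direct calculation gives
$$a'(\delta)=\pi\phi(z(\delta))=(1-\pi)\phi(\delta-z(\delta)).\tag{6}$$

### S3.1 Part (a)

Condition (4) forces $z>0$, so $\delta_0:=2L/\Delta<\Delta$. Put $\lambda=\Delta a'(\Delta)$. We claim that
$$a(\Delta x)\le a(\Delta)+\lambda x(x-1)\qquad\text{for all }x\ge0.\tag{7}$$

On $(\delta_0,\Delta]$ we have $|z(\delta)|\le z$, so $a'(\delta)\ge a'(\Delta)$. On $[\Delta,\infty)$ we have $a'(\delta)\le a'(\Delta)$. Thus, if $\Delta x\ge\delta_0$,
$$a(\Delta x)-a(\Delta)\le\lambda(x-1)\le\lambda x(x-1).$$
If $\Delta x<\delta_0$, then $L>0$, $z(\delta_0)=-z$ and $\delta_0-z(\delta_0)=\Delta-z$. By (4),
$$a(\Delta x)-a(\Delta)\le a(\delta_0)-a(\Delta)=-\pi\{2\Phi(z)-1\}\le-\lambda/4\le\lambda x(x-1).$$
This proves (7).

Revealing $(V_0,V_1)$, as in the proof of Theorem 2(c), we obtain
$$\mathrm{ACC}^*(X_r)\le E\,a(\Delta|D|)\le a(\Delta)+\lambda(\kappa^2-q)\le a(\Delta).$$
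Finally, $\Delta^2\ge8L/3$ implies $z\ge\Delta/8$. Then (4) follows from $2\Phi(z)-1\ge2z\phi(z)$. ∎

### S3.2 Part (b)

Let $\Delta\to0$, and put $\epsilon=\Delta^6$ and $\sigma=\sqrt{\kappa^2-q^2}>0$. Let $D$ take the values
$$d=q-\sigma\sqrt{\epsilon/(1-\epsilon)},\qquad d'=q+\sigma\sqrt{(1-\epsilon)/\epsilon}$$
with probabilities $1-\epsilon$ and $\epsilon$. Then $E[D]=q$ and $E[D^2]=\kappa^2$. Theorem 1 gives a model with $X_r=\Delta YD+Z$, up to a constant.

For $\theta=(\alpha,\beta)$, let $J(\theta)$ be the logistic risk of the score $\alpha+\beta X_r$. Let $J_0$ be the same risk with $D$ replaced by the constant $d$. That model is correctly specified, so $J_0$ is minimized at
$$\theta_0=(-L-\Delta^2d^2/2,\ \Delta d).$$
On the unit disc around $\theta_0$, two bounds hold uniformly for small $\Delta$:

- The logistic loss is 1-Lipschitz in the score, so $|J-J_0|\le|\beta|\,\pi\epsilon\Delta(d'-d)=O(\Delta^4)$.
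- The Hessian of $J_0$ is at least $cI$ for a fixed $c>0$. Indeed, the contribution of the class $Y=0$ does not depend on $\Delta$, and is continuous and positive definite in $\theta$.

For a large fixed $K$, it follows that $J>J(\theta_0)$ on the circle of radius $K\Delta^2$ around $\theta_0$. By convexity, the minimizer of $J$ lies inside this circle. The fitted classifier is therefore $1\{x>\tau\}$ with $\tau\sim L/(q\Delta)$.

Since $\Delta d'\sim\sigma\Delta^{-2}$, its accuracy is at least
$$(1-\pi)\Phi(\tau)+\pi\epsilon\,\Phi(\Delta d'-\tau)=1-\pi+\pi\Delta^6(1+o(1)).$$
In contrast, $a(\Delta)\le1-\pi+\pi\Phi(\Delta/2-L/\Delta)=1-\pi+o(\Delta^6)$. ∎

### S3.3 Part (c)

**Upper bound.** Let $r(z)=\{2\Phi(z)-1\}/\phi(z)$. For $z\ge1$ we have $r(z)\ge2z$. Since $2\Phi(1)-1>\phi(0)$, we also have $r(z)\ge\exp(z^2/2)$. If $\log L\ge1$ and $z\ge\sqrt{\log L}$, then
$$\Delta=z+\sqrt{z^2+2L}\le2z+\sqrt{2L}\le(1+\sqrt2)\,r(z),$$
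so (4) holds. Hence
$$\Delta^*\le\sqrt{\log L}+\sqrt{2L+\log L}=\sqrt{2L}+\sqrt{\log L}+o(1).$$

**Lower bound.** Put $b=\sqrt{\log L}-\rho$ and $\Delta=\sqrt{2L}+b$. Then $z=b-b^2/(2\Delta)$, so $z\to\infty$ and $z=o(\Delta)$. Using $\Phi(-x)\sim\phi(x)/x$,
$$\Delta\Phi(-z)\ge\Delta\Phi(-b)\asymp \exp\big(\rho\sqrt{\log L}\big)/b\to\infty.\tag{8}$$

Let $h=1/\Delta$, so that $\pi\le h<1/10$ for large $L$. Let $D$ equal $1/2$ with probability $w$ and $1+h$ otherwise, and write $q_w=E[D]$. The second-moment condition in the converse of Theorem 1 is
$$F(w):=E[D(D-1)]+\pi q_w(1-q_w)=0.$$
We have $F(0)=(1-\pi)h(1+h)>0$ and $F(10h)\le2h-10h/4+\pi/4<0$. So $F$ has a root $w\in(0,10h)$. At this root, $0<Var(D)=(1-\pi)q_w(1-q_w)$, which shows that $q_w\in(0,1)$. Theorem 1 again gives a model with $X_r=\Delta YD+Z$, up to a constant.

With $\tau=\Delta-z$, the classifier $1\{x>\tau\}$ has error at most
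$$(1-\pi)\Phi(-\tau)+\pi w+\pi\Phi(-z-1).$$
Each term is $o(\pi\Phi(-z))$. By (6), the first is at most $\pi\phi(z)/\tau$, and $z/\tau\to0$. The second is covered by (8) and $w<10/\Delta$. For the third, it suffices that $z\to\infty$.

Since $1-a(\Delta)\ge\pi\Phi(-z)$, the ratio of error rates tends to zero. This $\Delta$ is therefore unsafe for large $L$. As $\rho>0$ was arbitrary, the expansion of $\Delta^*$ follows. ∎

## S4 Proof of Theorem 6

Center and rescale $Y$ so that $X_c=Y+Z$ and $X_r=V+Z$. Put $s=Var(Y)$. Statement 2 trivially implies statement 3.

### S4.1 Statement 1 implies statement 2

We use two standard bounds [10]. A Gaussian channel with input variance $v$ and unit noise variance carries information at most $\frac12\log(1+v)$. Estimating a $N(0,s)$ variable with mean squared error $e$ requires information at least $\frac12\log(s/e)$. By data processing,
$$\tfrac12\log\frac{s}{\mathrm{MSE}^*(X_r)}\le I(Y;X_r)\le I(V;V+Z)\le\tfrac12\log(1+qs).$$
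Thus
$$\mathrm{MSE}^*(X_r)\ge\frac{s}{1+qs}=\mathrm{MSE}^*(X(\sqrt q))\ge \mathrm{MSE}^*(X_c).$$

### S4.2 Statement 3 implies statement 1

We use weak binary confounders to derive a first-order condition. Conditions of this type appear in zero-delay coding [11], and Wu and Verdú [12] study one by analytic continuation in Witsenhausen's problem. We claim novelty only for the reduction in Step 1.

Let $f(x)=E\,\phi(x-Y)$ be the density of $X_c$, and let
$$\eta(x)=E[Y\mid X_c=x]=x+f'(x)/f(x).$$
The error $N=Y-\eta(X_c)=E[Z\mid X_c]-Z$ has finite moments of all orders.

The functions $\eta,\eta',\eta''$ grow at most polynomially. To see this, choose $K\ge2$ with $P(|Y|\le K)\ge1/2$, and put $t=|x|+K$. Then $f(x)\ge\phi(t)/2$. For $j\le3$, the function $u^j\phi(u)$ decreases on $[2,\infty)$, so
$$E\big[|Z|^j\mid X_c=x\big]\le t^j+t^j\phi(t)/f(x)\le3t^j.$$
Each ratio $f^{(j)}/f$ is the conditional mean of a polynomial of degree $j$ in $Z$, which proves the growth claim.

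**Step 1: a first-order condition.** Let $g$ satisfy $|g|\le1/2$ and $E[g(Y)]=E[Yg(Y)]=0$. Fix a bounded $h$ with $E[h(Y)]=0$ and $E[Yh(Y)]=1$, such as a multiple of the centered sign of $Y$. For small $|\epsilon|$, define $A\in\{-1,1\}$ by
$$E[A\mid Y]=g(Y)+\epsilon h(Y).$$
Then $E[A]=0$, $Var(A)=1$ and $Cov(A,Y)=\epsilon$. Hence $X_r=Y-\epsilon A+Z$.

Apply the predictor $\eta$ to $X_r$ and shift the Gaussian variable. This gives
$$\mathrm{MSE}^*(X_r)\le E\big[N^2\exp(-\epsilon AZ-\epsilon^2/2)\big]=\mathrm{MSE}^*(X_c)-\epsilon\,E[g(Y)k(Y)]+O(\epsilon^2),$$
where $k(y)=E[Z\{y-\eta(y+Z)\}^2]$. The remainder bound holds because $E[N^2\exp(2|Z|)]<\infty$.

Both signs of $\epsilon$ are allowed, so statement 3 forces $E[g(Y)k(Y)]=0$. By scaling, this holds for every bounded $g$ with $E[g(Y)]=E[Yg(Y)]=0$. A linear functional that vanishes on the common kernel of two others is a linear combination of them. Therefore $k(Y)=c_0+c_1Y$ almost surely, for some constants $c_0,c_1$.

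**Step 2: a differential equation.** Two Gaussian integrations by parts give
$$k(y)=-2E[u(y+Z)],\qquad u(x)=\{x-\eta(x)\}\eta'(x)-\eta''(x).$$
Since $u$ has polynomial growth, $k$ is real analytic. It equals $c_0+c_1y$ on the support of $Y$, which has an accumulation point. Hence it does so on all of $\mathbb R$.

It follows that the two-sided Laplace transform of $\{2u(x)+c_0+c_1x\}\phi(x)$ vanishes. So $u$ is affine.

**Step 3: solving the equation.** The density $f$ extends to an entire function with $|f(x)|\le\exp\{(\mathrm{Im}\,x)^2/2\}$. Thus $\eta$ is meromorphic, and the identity
$$\eta=\big(x\eta-\tfrac12\eta^2-\eta'\big)'-u$$
extends to $\mathbb C$, with $u$ affine. The derivative of a meromorphic function has zero residues, so all residues of $\eta$ vanish. At a zero of $f$, however, the residue of $\eta=x+f'/f$ is the multiplicity of that zero. Hence $f$ has no zeros.

By Hadamard's factorization theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. So $Y+Z$ is Gaussian. Dividing characteristic functions shows that $Y$ is Gaussian. ∎

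## References

1. E. Chaibub Neto. Towards causality-aware predictions in static anticausal machine learning tasks: the linear structural causal model case. arXiv:2001.03998, 2020.
2. E. Chaibub Neto. Causality-aware counterfactual confounding adjustment as an alternative to linear residualization in anticausal prediction tasks based on linear learners. arXiv:2011.04605, 2020. Published version: *ICML*, PMLR 139:8034–8044, 2021.
3. Y. Lin and J. G. Booth. Fairness constraints in high-dimensional generalized linear models. arXiv:2604.16610, 2026.
4. H. He, F. Li, D. Ji and J. He. Erasing the wrong thing: conditional attribute leakage and concept erasure in shared foundation-model embeddings. arXiv:2611.25640, 2026.
5. S. Hamdan et al. Confound-leakage: confound removal in machine learning leads to leakage. arXiv:2210.09232, 2022.
6. Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. arXiv:1405.3629, 2014.
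7. D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51:1261–1282, 2005.
8. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24:265–272, 1953.
9. N. Belrose et al. LEACE: perfect linear concept erasure in closed form. arXiv:2306.03819, 2023.
10. T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed., Chapters 9–10. Wiley, 2006.
11. E. Akyol, K. Viswanatha, K. Rose and T. Ramstad. On zero delay source-channel coding. arXiv:1302.3660, 2013.
12. Y. Wu and S. Verdú. Witsenhausen's counterexample: a view from optimal transport theory. *IEEE Conference on Decision and Control*, 2011.
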